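\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp complexity threshold for feasible methods for contractive constrained nonsmooth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected Newton and Levenberg--Marquardt methods evaluate an equation only on its feasible set. We determine the cost of this restriction for Lipschitz systems that have a solution in a closed convex set $C\subset\R^n$ and whose Clarke generalized Jacobians lie within a fixed distance $\gamma<1$ of the identity in the $\ell_p$ operator norm. Without the restriction, $O(\log(1/\epsilon))$ evaluations reduce the error by a factor $\epsilon$ in every dimension. We prove that feasible black-box methods achieve this for all $C$ with a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$ if and only if $\gamma c_p\le1$. Here $c_p$ is the norm of the centering operator on $L^p$, so that $c_1=c_\infty=2$, and $c_p=1$ only for $p=2$. Above the threshold the complexity is $e^{\Theta(n)}\log(1/\epsilon)$, even for randomized methods, piecewise affine maps and a simplex. We also find the critical distance from $C$ beyond which the exponential cost disappears, and show that one surplus equation has the same effect as the constraint. For arbitrary norms, we bound the deterministic complexity from both sides by covering numbers of $C$.
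\end{abstract}

\section{Introduction}\label{sec:intro}

We study the number of function evaluations needed to solve the constrained equation
\begin{equation}\label{eq:prob}
x\in C,\qquad f(x)=0,
\end{equation}
where $C\subset\R^n$ is closed and convex, $f:\R^n\to\R^n$ is Lipschitz continuous but possibly nonsmooth, and a solution is known to exist. Many methods for \eqref{eq:prob} are \emph{feasible}: they evaluate $f$ only at points of $C$. This is essential when the underlying model cannot be evaluated elsewhere. Examples are projected and constrained Levenberg--Marquardt methods \cite{KYF}, trust-region methods \cite{Ulbrich}, the LP-Newton method \cite{FFH}, and methods with feasible inexact projections \cite{dOF,dOO,GGO}. Their convergence theorems are typically local, or conclude only stationarity. They leave a basic question open: can one insist on feasibility and keep the guarantees that are available without it?

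Our starting point is the method of de Oliveira and Oliveira \cite{dOO}. It solves approximately the system
\[
(V_k^TV_k+\mu_kI)d=-V_k^Tf(x_k),\qquad V_k\in\partial f(x_k),
\]
where $\partial f$ is the Clarke generalized Jacobian, and returns $x_k+d$ to $C$ by an inexact projection. Its analysis is local and rests on semismoothness and an error bound. Its test problems are absolute value equations $Ax-|x|=b$ with $\|A^{-1}\|<1/3$, posed on the simplex $\{x\ge0:\sum_ix_i\le d\}$. After multiplication by $A^{-1}$ these satisfy
\begin{equation}\label{eq:class}
\|I-V\|\le\gamma<1\qquad\forall\,x\in\R^n,\ V\in\partial f(x).
\end{equation}
In the $\ell_\infty$ norm, \eqref{eq:class} also covers discounted Bellman equations and suitably scaled diagonally dominant systems. It is a strong form of the full rank assumption and implies a global error bound. Under it, the iteration $x_{k+1}=x_k-f(x_k)$ converges from every point with factor $\gamma$. That iteration, however, may leave $C$.

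In this paper we answer the question above for the class \eqref{eq:class}, in every $\ell_p$ norm and for every fixed $\gamma$. The answer involves the best constant $c_p\in[1,2]$ in the inequality $\|W-\E W\|_{L^p}\le c_p\|W\|_{L^p}$. Table~\ref{tab:main} gives the worst-case number of evaluations needed to reduce the error by a factor $\epsilon$.

\begin{table}[h]
\centering
\caption{Complexity of feasible methods under \eqref{eq:class}. Constants depend on $p$ and $\gamma$.}\label{tab:main}
\begin{tabular}{lll}
\hline
Regime & Evaluations & Proved in\\ \hline
$\gamma c_p<1$ & $O(\log(1/\epsilon))$ & Theorem~\ref{th:upper}\\
$\gamma c_p=1$ & $O(n^2\log(n/\epsilon))$ & Theorem~\ref{th:critical}\\
$\gamma c_p>1$ & $e^{\Theta(n)}\log(1/\epsilon)$ & Theorems~\ref{th:lower} and \ref{th:cover}\\ \hline
\end{tabular}
\end{table}

Below the threshold, a simple method with feasible inexact projections suffices. Above it, every feasible method needs exponentially many evaluations on the simplex, whatever use it makes of regularization, memory or randomness. To avoid this cost, a method must make $\Omega(\log(1/\epsilon))$ infeasible evaluations, which is the order of the total cost of the unconstrained iteration. We also compute a number $\Theta_p(\gamma)$ that says how far from $C$ one must go. If the initial error is at most $r$ and all points, including the initial one, are confined to distance $\vartheta r$ from $C$, then the cost is exponential for $\vartheta<\Theta_p(\gamma)$ and independent of $n$ for $\vartheta>\Theta_p(\gamma)$. For $p\in\{1,\infty\}$ the threshold is $\gamma=1/2$ and $\Theta_p(\gamma)=2\gamma-1$.

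The hard instances are piecewise affine, hence strongly semismooth. For $p<2$ they also satisfy the \emph{Euclidean} Lipschitz, error bound and full rank conditions, globally and with constants independent of $n$. These familiar hypotheses therefore cannot yield a polynomial worst-case bound for any feasible method. Local superlinear convergence theorems are not contradicted, since their neighborhoods are not controlled by these constants.

Earlier work on contractions concerns self-maps or unrestricted evaluations. Polynomial query bounds for self-maps of a cube are proved in \cite{CLY} for $\ell_\infty$ and in \cite{HLSW} for $\ell_p$; see \cite{DFZ} for running times and \cite{weak} for lower bounds. In those settings the fixed point iteration is available, so the complexity for fixed $\gamma$ is independent of $n$. The classical exponential lower bounds \cite{HPV,Sikorski} concern maps that are not contractions. That a projection can destroy contractivity is well known in approximate dynamic programming \cite{TVR}, where exponential lower bounds are known in a different oracle model \cite{WAS}. Infeasible inexact projections were proposed for study in \cite{dOF}, with the expectation that they would limit the local rate. We do not address local rates, but we show that infeasibility can be indispensable for global efficiency. To our knowledge, neither the exponential separation nor its threshold was known.

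Several ingredients are classical. The center of a set in a non-Euclidean space may lie outside its convex hull \cite{Klee}. Norms of metric projections were studied in \cite{Smith}, and $c_p$ was computed by Franchetti \cite{Franchetti}. Hiding a solution under nested bumps is a standard device for oracle lower bounds \cite{NY,Sikorski}. Discarding candidates by comparing their distances to a point and to its image is the approach of \cite{CLY,HLSW}, whose query points need not lie in a given convex set.

Section~\ref{sec:not} fixes the model and the constants. Section~\ref{sec:method} presents the projected method and treats the critical case. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:general} deals with arbitrary norms and overdetermined systems, and Section~\ref{sec:concl} concludes.

\section{Notations and definitions}\label{sec:not}

Unless stated otherwise, $\|\cdot\|$ is the $\ell_p$ norm, $1\le p\le\infty$, or the induced matrix norm, and $\|\cdot\|_*$ is the dual norm. We write $B_\delta(x)$ for a closed ball, $\one$ for the vector of ones, and
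\[
\bar x:=\frac1n\sum_{i=1}^nx_i,\qquad C_t:=\{x:\dist(x,C)\le t\}.
\]
All random variables take finitely many values, each with positive probability. Constants in $O(\cdot)$ depend only on $p$ and $\gamma$, and in such bounds $0<\epsilon\le1/4$.

The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(H0)}] The Lipschitz map $f$ has a zero $x_*\in C$.
\item[\textbf{(H1)}] Condition \eqref{eq:class} holds with a given $\gamma\in(0,1)$.
\item[\textbf{(H2)}] A point $x_0$ and a number $r>0$ with $\|x_0-x_*\|\le r$ are given.
\end{itemize}
By the mean value theorem \cite[Proposition~2.6.5]{Clarke}, (H1) holds exactly when $T(x):=x-f(x)$ is $\gamma$-Lipschitz. Hence
\begin{equation}\label{eq:basic}
\|T(x)-x_*\|\le\gamma\|x-x_*\|,\qquad (1-\gamma)\|x-x_*\|\le\|f(x)\|\le(1+\gamma)\|x-x_*\|.
\end{equation}
In particular, among finitely many evaluated points, one with the least residual has error at most $\kappa:=(1+\gamma)/(1-\gamma)$ times the least error.

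\begin{definition}\label{def:method}
An \emph{evaluation} at $x$ reveals all local information on $f$ at $x$, including $f(x)$ and $\partial f(x)$. Two maps that agree near $x$ give the same reply. A \emph{deterministic method} knows $C$, the norm, $\gamma$, $x_0$ and $r$. It chooses each evaluation point, and finally an output, as an arbitrary function of the earlier replies. A \emph{randomized method} is a random choice of a deterministic one. A method \emph{reaches accuracy $\epsilon$} if its output lies in $B_{\epsilon r}(x_*)$. It has \emph{margin} $\vartheta\ge0$ if, for $x_0\in C_{\vartheta r}$, its evaluation points and its output lie in $C_{\vartheta r}$. It is \emph{feasible} if it has margin $0$.
\end{definition}

Only evaluations are counted, so projections are free. Without loss of generality, a method respects its budget and its margin also on replies that come from no admissible $f$. Our upper bounds use only function values, and they use (H1) only through \eqref{eq:basic} at the evaluated points.

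\begin{definition}
With $W$ ranging over real random variables, set
\[
c_p:=\sup_{W\ne0}\frac{\|W-\E W\|_{L^p}}{\|W\|_{L^p}},\qquad
\Theta_p(\gamma):=\sup\big\{\E W-s:\ \|W\|_{L^p}\le\gamma,\ s>0,\ \|W-s\|_{L^p}=1\big\}.
\]
\end{definition}

\begin{remark}\label{rem:cp}
By translation, $\|W-\E W\|_{L^p}\le c_p\|W-y\|_{L^p}$ for all $y\in\R$. One has $c_2=1$ and $c_1=c_\infty=2$. For every other $p$ we have $c_p>1$, because the mean of a two-valued variable with unequal probabilities does not minimize $y\mapsto\|W-y\|_{L^p}$. For $1<p<\infty$ it is known \cite{Franchetti,SS} that
\[
c_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.
\]
For example, $1/c_3\approx0.913$ and $1/c_4\approx0.825$. Our proofs do not use this formula.
\end{remark}

The next result relates the two constants.

\begin{proposition}\label{prop:theta}
{\rm(i)} $\Theta_p(\gamma)\le2\gamma-1$, with equality for $p\in\{1,\infty\}$, and $\Theta_2(\gamma)=-\sqrt{1-\gamma^2}$.

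{\rm(ii)} If $\gamma c_p<1$, then $\Theta_p(\gamma)<0$. If $\gamma c_p>1$, then $\Theta_p(\gamma)>0$.
\end{proposition}
\begin{proof}
(i) Every admissible pair $(W,s)$ has $\E W\le\gamma$ and $s\ge1-\gamma$, which gives the inequality. For $p=\infty$, let $W=-\gamma$ with probability $t$ and $W=\gamma$ otherwise, and take $s=1-\gamma$. For $p=1$, let $W=\gamma/t$ with probability $t$ and $W=0$ otherwise, and take $s=(1-\gamma)/(1-2t)$. Both pairs are admissible for small $t$, and $\E W-s\to2\gamma-1$ as $t\to0$. For $p=2$, we have $\gamma^2\ge\E W^2=1+2s(\E W-s)+s^2$, so
\[
\E W-s\le-\frac{1-\gamma^2+s^2}{2s}\le-\sqrt{1-\gamma^2}.
\]
Equality holds when $W=\pm\gamma$ with equal probabilities.

(ii) Let $\gamma c_p<1$ and let $(W,s)$ be admissible. The convex function $t\mapsto\|W-t\|_{L^p}$ is less than $1$ at $0$ and at $\E W$, so $s>\E W$. The triangle inequality now gives $1\le\gamma c_p+s-\E W$, whence $\Theta_p(\gamma)\le\gamma c_p-1<0$.

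If $\gamma c_p>1$, choose $W$ with $\|W\|_{L^p}=\gamma$ and $\|W-\E W\|_{L^p}>1$. After a change of sign, $\E W>0$. By continuity, $\|W-s\|_{L^p}=1$ for some $s\in(0,\E W)$, so $\Theta_p(\gamma)>0$.
\end{proof}

\section{Projected method with signed inexact projections}\label{sec:method}

We use a projection with a signed tolerance, which covers feasible and infeasible inexact projections at once.

\begin{definition}\label{def:proj}
Let $t\in\R$ and $t_+:=\max\{t,0\}$. A point $x\in C_{t_+}$ is a \emph{$t$-projection} of $y$ if either $x=y$, or there is $\ell$ with
\[
\|\ell\|_*=1,\qquad\langle\ell,y-x\rangle=\|y-x\|,\qquad\langle\ell,z-x\rangle\le-t\quad\forall\,z\in C.
\]
\end{definition}

\begin{remark}
A $t$-projection always exists. If $y\in C_{t_+}$, take $x=y$. Otherwise let $\hat y$ be a nearest point of $C$ to $y$, let $\ell$ separate $C$ from $B_{\|y-\hat y\|}(y)$, and take $x=\hat y+t_+(y-\hat y)/\|y-\hat y\|$. For $p=2$ and $t\le0$, the definition requires $x\in C$ and $\langle y-x,z-x\rangle\le|t|\,\|y-x\|$ for all $z\in C$. This is a feasible inexact projection in the sense of \cite{dOO,GGO}.
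\end{remark}

\hrule
\begin{algorithm}\label{alg}
{\bf Projected method with signed tolerance}
\vspace{0.2cm}\hrule
\begin{description}
\item[Step 0.] Choose $\vartheta>\Theta_p(\gamma)$. Set $k=0$, $r_0=r$ and $\tau:=\max\{\gamma,\,1-(\vartheta-\Theta_p(\gamma))/\kappa\}<1$.
\item[Step 1.] Evaluate $f(x_k)$ and set $y_k=x_k-f(x_k)$.
\item[Step 2.] Let $x_{k+1}$ be a $(\vartheta r_k)$-projection of $y_k$.
\item[Step 3.] Set $r_{k+1}=\tau r_k$, increase $k$ by one, and return to Step 1.
\end{description}
\hrule
\end{algorithm}

The analysis rests on the following change of measure.

\begin{lemma}\label{lem:change}
Let $\|w\|\le\gamma$ and $\|v\|=\|\ell\|_*=\langle\ell,v\rangle=1$. Let $s_1$ be the unique positive number with $\|w-s_1v\|=1$. Then $\langle\ell,w\rangle-s_1\le\Theta_p(\gamma)$.
\end{lemma}
\begin{proof}
The left-hand side is at most $2\gamma-1$, which settles $p\in\{1,\infty\}$. For $1<p<\infty$ we have $\ell_i=|v_i|^{p-1}\operatorname{sgn}v_i$. Since $\ell$ and $s_1$ depend continuously on $v$, we may assume that no $v_i$ vanishes. Let $W=w_i/v_i$, where the index $i$ is drawn with probability $|v_i|^p$. Then $\E W=\langle\ell,w\rangle$ and $\|W-s\|_{L^p}=\|w-sv\|$ for all $s$. Thus $(W,s_1)$ is admissible in the definition of $\Theta_p(\gamma)$.
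\end{proof}

\begin{theorem}\label{th:upper}
Under (H0)--(H2), every sequence generated by Algorithm~\ref{alg} satisfies
\[
\|x_k-x_*\|\le\tau^kr,\qquad\dist(x_{k+1},C)\le\vartheta_+\tau^kr,\qquad k=0,1,\dots
\]
In particular, if $\gamma c_p<1$, the choice $\vartheta=0$ gives a feasible method that reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ evaluations.
\end{theorem}
\begin{proof}
The second inequality is part of Definition~\ref{def:proj}. For the first, assume that $\|x_k-x_*\|\le r_k$ and put $w=(y_k-x_*)/r_k$. By \eqref{eq:basic}, $\|w\|\le\gamma$, which settles the case $x_{k+1}=y_k$.

Otherwise write $y_k-x_{k+1}=r_ksv$ with $s>0$ and $\|v\|=1$, so that $x_{k+1}-x_*=r_k(w-sv)$. Definition~\ref{def:proj} with $z=x_*$ gives $\langle\ell,w\rangle-s\ge\vartheta$. By Lemma~\ref{lem:change}, $s_1-s\ge\vartheta-\Theta_p(\gamma)>0$. Convexity of the norm and the bound $s_1\le1+\gamma$ yield
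\[
\|w-sv\|\le\Big(1-\frac s{s_1}\Big)\gamma+\frac s{s_1}=1-(1-\gamma)\frac{s_1-s}{s_1}\le\tau .
\]
This completes the induction. The last statement follows from Proposition~\ref{prop:theta}(ii).
\end{proof}

We turn to the critical case $\gamma c_p=1$. Here we keep a finite set of candidate solutions and evaluate $f$ at a weighted mean of them, which is feasible. The weights are chosen so that the inequality defining $c_p$ is far from tight in one coordinate.

\begin{lemma}\label{lem:balance}
Let $1<p<\infty$, $p\ne2$. There is $\eta=\eta(p)>0$ with the following property. For every real random variable $Z$ there is a weight $\omega=\omega(Z)\in[0,1]$ such that $\E\omega\ge\eta$ and, with $m:=\E(\omega Z)/\E\omega$,
\begin{equation}\label{eq:balance}
c_p^p\,\E(\omega|Z-y|^p)-\E(\omega|Z-m|^p)\ge\eta\min_{t\in\R}\E|Z-t|^p\qquad\forall\,y\in\R.
\end{equation}
\end{lemma}
\begin{proof}
If $Z$ is constant, take $\omega=1$. Otherwise, translate and scale so that the minimum equals $1$ and is attained at $0$. Fix $b>0$ with $\Delta:=c_p^p-(1+b)^p>0$. If $|\E Z|\le b$, then $\omega=1$ makes the left-hand side of \eqref{eq:balance} at least $\Delta$. By symmetry, it remains to treat $\E Z>b$. All constants below depend only on $p$.

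If $Y\ge0$, $\E Y^p\le1$, $0<\nu<p$ and $0<u<R$, then
\[
\E Y^\nu\le u^\nu+R^\nu\,\Prob(u\le Y\le R)+R^{\nu-p}.
\]
So a positive lower bound on $\E Y^\nu$ gives one on $\Prob(u\le Y\le R)$, for suitable $u$ and $R$. Apply this to the positive part $Z_+$ with $\nu=1$. The result bounds $\E Z_+^{p-1}$ from below. Optimality of $0$ gives $\E Z_-^{p-1}=\E Z_+^{p-1}$, so we may also apply it to the negative part $Z_-$ with $\nu=p-1$. We obtain constants $u,R,\pi_0>0$ such that $Z$ lies in each of $[u,R]$ and $[-R,-u]$ with probability at least $\pi_0$.

Choose $\xi\in(0,u)$ with $u+2\xi\le(1+b)(u-\xi)$. By the pigeonhole principle there are a constant $\pi_1>0$ and points $t_1\ge u$ and $t_2\le-u$ such that each of the disjoint events $G_i=\{|Z-t_i|\le\xi\}$ has probability at least $\pi_1$. Set $\omega=\pi_1/\Prob(G_i)$ on $G_i$ and $\omega=0$ elsewhere, so that $\E\omega=2\pi_1$.

Under the probability measure with density $\omega/(2\pi_1)$, the variable $Z$ is within $\xi$ of one that takes the values $t_1$ and $t_2$ with equal probabilities. Put $h=(t_1-t_2)/2\ge u$. Under this measure,
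\[
\|Z-y\|_{L^p}\ge h-\xi,\qquad\|Z-m\|_{L^p}\le h+2\xi\le(1+b)(h-\xi).
\]
Hence the left-hand side of \eqref{eq:balance} is at least $2\pi_1\Delta(u-\xi)^p$.
\end{proof}

For a finite set $S\subset\R^n$, let $\Psi(S):=\sum_{z,z'\in S}\|z-z'\|^p$.

\begin{lemma}\label{lem:cut}
Let $1<p<\infty$, $p\ne2$. There is $\alpha=\alpha(p)>0$ such that the convex hull of every finite $S\subset\R^n$ with $|S|\ge2$ contains a point $x$ with the following property. For every $y\in\R^n$, the set
\[
S':=\big\{z\in S:\ c_p^p\|y-z\|^p\le(1+\alpha/n)\|x-z\|^p\big\}
\]
satisfies $\Psi(S')\le(1-\alpha/n)\Psi(S)$.
\end{lemma}
\begin{proof}
Let $Z$ be uniform on $S$. Translate and scale so that $\min_y\E\|Z-y\|^p=\E\|Z\|^p=1$. The minimization separates over coordinates, so $\min_t\E|Z_i-t|^p\ge1/n$ for some $i$. Let $\omega$ be the weight given by Lemma~\ref{lem:balance} for $Z_i$, and put $x=\E(\omega Z)/\E\omega$. Then $\|x\|\le1/\eta$ and $\E\|Z-x\|^p\le D^p$, where $D:=1+1/\eta$. Using \eqref{eq:balance} in coordinate $i$ and Remark~\ref{rem:cp} in the others, we obtain
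\[
\E\big[\omega\,(c_p^p\|Z-y\|^p-\|Z-x\|^p)\big]\ge\eta/n.
\]
Take $\alpha\le\min\{\eta/(2D^p),\,c_p^p-1\}$. The points of $S'$ contribute at most $\eta/(2n)$ to the expectation, so
\begin{equation}\label{eq:removed}
c_p^p\,\E\big[\|Z-y\|^p;\ Z\notin S'\big]\ge\eta/(2n).
\end{equation}
Let $g(z):=(\E\|z-Z\|^p)^{1/p}$. Then $g(z)\ge1$ and $\|z\|\le g(z)+1\le2g(z)$. Moreover,
\[
\Psi(S)\le2^p|S|^2,\qquad\Psi(S)-\Psi(S')\ge|S|^2\,\Gamma,\qquad\text{where }\Gamma:=\E\big[g(Z)^p;\ Z\notin S'\big].
\]
If $S'$ does not meet $B_2(0)$, Markov's inequality gives $\Gamma\ge1/2$. If some $z'\in S'$ has $\|z'\|\le2$, then $\|y\|\le2+\|x-z'\|\le D+3$. In that case $\|z-y\|\le(D+5)g(z)$ for all $z$, and \eqref{eq:removed} gives $\Gamma\ge\eta/(2n\,c_p^p(D+5)^p)$. In both cases the claim follows after decreasing $\alpha$.
\end{proof}

\begin{theorem}\label{th:critical}
Suppose that (H0)--(H2) hold and $\gamma c_p=1$. A deterministic feasible method reaches accuracy $\epsilon$ with $O(n^2\log(n/\epsilon))$ evaluations. If $\gamma\le1/2$, then $\lceil(n+1)\log(1/\epsilon)\rceil$ feasible evaluations suffice for every norm.
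\end{theorem}
\begin{proof}
We first prove the second statement, which covers $p\in\{1,\infty\}$. Suppose that $x_k\in C$ and $\|x_k-x_*\|\le r_k$. The compact convex set $K=C\cap B_{r_k/2}(T(x_k))$ contains $x_*$ and has diameter at most $r_k$. Let $x_{k+1}$ be its centroid, taken in its affine hull. By the Minkowski--Radon inequality \cite{BF}, $x_{k+1}-(z-x_{k+1})/n\in K$ for all $z\in K$. Hence $\|x_{k+1}-x_*\|\le r_{k+1}:=nr_k/(n+1)$, and the bound follows.

Now let $1<p<\infty$. Since $\gamma<1$, we have $p\ne2$. Put $\gamma_1=(1+\alpha/n)^{1/p}\gamma$, and define $\delta$ by
\[
\kappa\delta\Big(1+\frac2{\gamma_1-\gamma}\Big)=\epsilon r,
\]
so that $r/\delta=O(n/\epsilon)$. Start with a maximal subset $S$ of $C\cap B_r(x_0)$ whose pairwise distances exceed $\delta$. It has at most $(1+2r/\delta)^n$ points, and one of them, $z_*$, is within $\delta$ of $x_*$. While $|S|\ge2$, evaluate $f$ at the point $x\in C$ given by Lemma~\ref{lem:cut}, and replace $S$ by
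\[
\{z\in S:\|T(x)-z\|\le\gamma_1\|x-z\|\}.
\]
At the end, evaluate $f$ at the remaining point, if there is one, and output an evaluated point of least residual.

Initially $\Psi(S)\le(1+2r/\delta)^{2n}(2r)^p$, and $\Psi(S)\ge\delta^p$ as long as $|S|\ge2$. By Lemma~\ref{lem:cut}, there are $O(n^2\log(n/\epsilon))$ evaluations. If $z_*$ is never removed, it is evaluated at the end. If it is removed by the evaluation at $x$, then \eqref{eq:basic} gives
\[
\gamma_1\|x-z_*\|<\|T(x)-z_*\|\le\gamma\|x-z_*\|+2\delta .
\]
In either case some evaluated point has error at most $\epsilon r/\kappa$. So the output has error at most $\epsilon r$.
\end{proof}

\section{Lower bounds for feasible methods}\label{sec:lower}

In this section $C$ is any closed convex set such that, for some $d>0$,
\begin{equation}\label{eq:simplex}
\Big\{x\ge0:\ \sum_ix_i=d\Big\}\subset C\subset\Big\{x:\ \sum_ix_i\le d\Big\}.
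\end{equation}
This includes the feasible set used in \cite{dOO}, the probability simplex, a hyperplane and a half-space. We multiply the $\ell_p$ norm by $n^{-1/p}$, which affects neither (H1) nor relative accuracies and margins. Then $\|\one\|=1$ and $|\bar x|\le\|x\|\le\|x\|_\infty$, and the normalized norms increase with $p$.

The first lemma produces a random point of a hyperplane that is always close to a fixed point off the hyperplane, but is almost never that close to any given point on or near the hyperplane.

\begin{lemma}\label{lem:hide}
Let $0\le\vartheta<\Theta_p(\gamma)$. There are $h>0$, $M\ge1$ and $\gamma'<\gamma$ with the following property. For every $\delta\in(0,1/8]$ there is $c_0>0$ such that, for all large $n$, some random vector $\zeta\in\R^n$ always satisfies
\begin{equation}\label{eq:zeta}
\bar\zeta=0,\qquad\|\zeta\|_\infty\le M,\qquad\|\zeta-\vartheta\one\|\le1+\delta,\qquad\|\zeta-h\one\|\le\gamma'+\delta,
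\end{equation}
and
\begin{equation}\label{eq:hide}
\Prob\big(\|x-\zeta\|\le1-3\delta\big)\le\beta:=e^{-c_0n}\qquad\text{for every }x\text{ with }\bar x\le\vartheta+2\delta.
\end{equation}
\end{lemma}
\begin{proof}
Choose an admissible pair $(W,s)$ with $m:=\E W-s>\vartheta$, and let $\psi(t):=\|W-\E W+t\|_{L^p}$. This function is convex, $\psi(m)=1$ and $\psi(m+s)\le\gamma$. Hence $\psi$ is strictly decreasing on $(-\infty,m]$. By continuity there is $t_0\in[0,m)$ with $t_0=\vartheta\psi(t_0)$, and $\psi(t_0)>1$. Put
\[
Z=\frac{\E W-W}{\psi(t_0)},\qquad h=\frac{m+s}{\psi(t_0)},\qquad\gamma'=\frac\gamma{\psi(t_0)},\qquad M=\max\{1,2\|Z\|_{L^\infty}\}.
\]
Then
\begin{equation}\label{eq:Z}
\E Z=0,\qquad\|h-Z\|_{L^p}\le\gamma',\qquad\|t-Z\|_{L^p}\ge\|\vartheta-Z\|_{L^p}=1\quad\forall\,t\le\vartheta.
\end{equation}
Let $\xi=(Z_1,\dots,Z_n)$ consist of independent copies of $Z$. By the law of large numbers, for large $n$ the event
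\[
|\bar\xi|\le\delta/2,\qqu\|\xi-\vartheta\one\|\le1+\delta/2,\qquad\|\xi-h\one\|\le\gamma'+\delta/2
\]
has probability at least $1/2$. Let $\zeta$ be $\xi-\bar\xi\one$ conditioned on this event. Then \eqref{eq:zeta} holds. If $\|x-\zeta\|\le1-3\delta$, then $\|x-2\delta\one-\xi\|\le1-\delta/2$. So it suffices to show that $\Prob(\|x-\xi\|\le1-\delta/2)$ is exponentially small, uniformly over all $x$ with $\bar x\le\vartheta$.

If $p<\infty$, put $q=p$ and $b=1$. If $p=\infty$, let $b$ be the least probability of a value of $Z$, and take a finite $q\ge1$ with $(1-\delta/2)^q<b$. In both cases \eqref{eq:Z} shows that the convex function $\varphi(t):=\E|t-Z|^q$ is at least $b$ for $t\le\vartheta$. Choose $\eta\in(0,1)$ with $(1-\eta)b-\eta>(1-\delta/2)^q$. Then choose $R$ so large that $|t-Z|^q\ge(1-\eta)\varphi(t)$ always holds when $|t|\ge R$.

For the indices with $|x_i|<R$, the independent terms $|x_i-Z_i|^q$ lie in $[0,(R+M)^q]$. By Hoeffding's inequality, their sum falls more than $\eta n$ below its mean with probability at most $\exp(-2\eta^2n/(R+M)^{2q})$. Outside this event, Jensen's inequality gives
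\[
\|x-\xi\|^q\ge\frac1n\sum_i|x_i-Z_i|^q\ge\frac{1-\eta}n\sum_i\varphi(x_i)-\eta\ge(1-\eta)\varphi(\bar x)-\eta>(1-\delta/2)^q.\qedhere
\]
\end{proof}

We now construct the hard instances. Fix $\vartheta$ as in Lemma~\ref{lem:hide}, and take $\delta\in(0,1/8]$ so small that
\begin{equation}\label{eq:delta}
\gamma'+\delta+\delta h\le\gamma(1-5\delta).
\end{equation}
Set $\rho=1-3\delta$, $r=1+2\delta$ and $\sigma=\delta/(M+1)$. Note that $\rho\ge r/2$ and $\rho\ge2\delta$. Choose a polyhedral norm with $(1-\delta)\|v\|\le\|v\|'\le\|v\|$, and define
\[
\chi(v):=\min\Big\{1,\ \max\Big\{0,\ \frac{1-4\delta-\|v\|'}{1-5\delta}\Big\}\Big\}.
\]
This function is piecewise affine and $(1-5\delta)^{-1}$-Lipschitz. It equals $1$ on $B_\delta(0)$ and vanishes outside $B_\rho(0)$.

After a dilation we may assume that $d=2Mn$. Let $J\ge1$, and let $\zeta_1,\dots,\zeta_J$ be independent copies of $\zeta$. Define
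\[
z_0=2M\one,\qquad z_j=z_{j-1}+\sigma^{j-1}\zeta_j,\qquad y_j=z_j+\sigma^jh\one\quad(0\le j<J),\qquad y_J=z_J,
\]
and
\begin{equation}\label{eq:T}
T_j(x):=y_0+\sum_{i=1}^j\chi\Big(\frac{x-z_i}{\sigma^{i-1}}\Big)(y_i-y_{i-1}),\qquad f(x):=x-T_J(x),\qquad x_0:=z_0+\vartheta\one.
\end{equation}
Let $U_j$ and $U_j'$ be the closed balls with center $z_j$ and radii $\rho\sigma^{j-1}$ and $\delta\sigma^{j-1}$, respectively.

\begin{lemma}\label{lem:instance}
The data \eqref{eq:T} satisfy (H0)--(H2) with $x_*=z_J$, and $x_0\in C_{\vartheta r}$. The map $f$ is piecewise affine, $U_{j+1}\subset\operatorname{int}U_j'$, and $T_J=T_{j-1}$ outside $U_j$.

If $p<2$, there is $\Lambda$, independent of $n$ and $J$, such that all convex combinations of Clarke Jacobians of these maps have their singular values in $[1/\Lambda,\Lambda]$. In particular, $\Lambda^{-1}\|x-x'\|_2\le\|f(x)-f(x')\|_2\le\Lambda\|x-x'\|_2$.
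\end{lemma}
\begin{proof}
The coordinates of $z_j$ sum to $d$ and are at least $2M-M/(1-\sigma)\ge0$, so $z_j\in C$. In particular, $x_0\in C_{\vartheta r}$. The inclusion of the balls follows from $\sigma(M+\rho)<\delta$. It shows that $T_J=T_{j-1}$ outside $U_j$, and that $z_J\in U_j'$ for all $j$. Hence $T_J(z_J)=y_J=z_J$ and $\|x_0-z_J\|\le\|\zeta_1-\vartheta\one\|+\delta\le r$.

By \eqref{eq:zeta}, $\|y_i-y_{i-1}\|\le\sigma^{i-1}(\gamma'+\delta+\delta h)$. So each term of the sum in \eqref{eq:T} is $\gamma$-Lipschitz, by \eqref{eq:delta}. The $i$th term is locally constant outside $U_i\setminus\operatorname{int}U_i'$, and these compact sets are disjoint. Thus $T_J$ is locally, and therefore globally, $\gamma$-Lipschitz.

Let $p<2$, and normalize $\|\cdot\|_2$ as above. Since $\|y_i-y_{i-1}\|_\infty\le\sigma^{i-1}(M+h)$, the same argument gives $\|T_J(x)-T_J(x')\|_2\le L\|x-x'\|$ with $L=3(M+h)$. Every matrix $V$ in question therefore satisfies $\|v-Vv\|_2\le L\|v\|$ and $\|Vv\|\ge(1-\gamma)\|v\|$. As $\|\cdot\|\le\|\cdot\|_2$, we obtain
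\[
\|Vv\|_2\le(1+L)\|v\|_2,\qquad\|v\|_2\le\Big(1+\frac L{1-\gamma}\Big)\|Vv\|_2 .
\]
The last assertion follows from the mean value theorem.
\end{proof}

We can now prove the main result. It applies to all feasible methods, and also to methods that leave $C$ only occasionally.

\begin{theorem}\label{th:lower}
Let $1/c_p<\gamma<1$. There are $c>0$ and $n_0$, depending only on $p$ and $\gamma$, such that the following holds for $n\ge n_0$, $0<\epsilon\le1/4$ and $C$ as in \eqref{eq:simplex}. Consider a randomized method whose output lies in $C$ and which makes at most $e^{cn}\log(1/\epsilon)$ evaluations, at most $c\log(1/\epsilon)$ of them outside $C$. Then there is a piecewise affine instance satisfying (H0)--(H2), with $x_0\in C$, on which the method reaches accuracy $\epsilon$ with probability at most $e^{-cn}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:theta}(ii), we may use the construction with $\vartheta=0$. Let $J$ be the largest integer with $\sigma^{J-1}\ge2\epsilon$. Then $\sigma^J<2\epsilon\le\sqrt\epsilon$, so
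\begin{equation}\label{eq:J}
\log(1/\epsilon)\le2J\log(1/\sigma).
\end{equation}
Also $\epsilon r\le\rho\sigma^{J-1}$, so a successful output lies in $U_J$. Take $c\le\min\{c_0/8,\,1/(4\log(1/\sigma))\}$. By \eqref{eq:J}, at most $J/2$ evaluations are infeasible.

By averaging, it suffices to bound the success probability of a deterministic method on the random instance \eqref{eq:T}. We may assume that it makes exactly $K=\lfloor e^{cn}\log(1/\epsilon)\rfloor$ evaluations, and we count its output as point number $K+1$.

Let $X_{j,t}$ be the $t$th point that the method generates when it is run on $x\mapsto x-T_{j-1}(x)$. This point is a function of $\zeta_1,\dots,\zeta_{j-1}$. Define
\[
\Pi(x):=x-(\bar x-2M)_+\one,\qquad G_{j,t}:=\{\Pi(X_{j,t})\in U_j\}.
\]
The vector $(\Pi(X_{j,t})-z_{j-1})/\sigma^{j-1}$ has nonpositive mean. Hence \eqref{eq:hide} gives
\begin{equation}\label{eq:cond}
\Prob(G_{j,t}\mid\zeta_1,\dots,\zeta_{j-1})\le\beta .
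\end{equation}

Suppose that the method succeeds on $f$. Let $t_j$ be the index of its first point in $U_j$, so that $1\le t_1\le\dots\le t_J\le K+1$. Since $T_J=T_{j-1}$ on the open complement of $U_j$, this point is $X_{j,t_j}$. We claim that $G_{j,t_j}$ occurs in each of two cases.
\begin{itemize}
\item If $X_{j,t_j}\in C$, then $\Pi$ fixes this point.
\item If $j<J$ and $t_{j+1}=t_j$, then $X_{j,t_j}\in U_j'$. Since $\bar z_j=2M$, the map $\Pi$ moves it by at most $\delta\sigma^{j-1}$. The image lies in $U_j$ because $2\delta\le\rho$.
\end{itemize}
Thus the indices $j$ for which $G_{j,t_j}$ fails correspond to distinct infeasible evaluations. It follows that at least $J/2$ of the events $G_{j,t_j}$ occur.

There are $\binom{K+J}J$ choices for the sequence $(t_j)$, and at most $2^J$ choices for the set of indices whose events occur. The event $G_{j,t}$ is determined by $\zeta_1,\dots,\zeta_j$, so by \eqref{eq:cond} each fixed choice has probability at most $\beta^{J/2}$. The success probability is therefore at most
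\[
\binom{K+J}J2^J\beta^{J/2}\le\Big[2e\Big(1+\frac KJ\Big)e^{-c_0n/2}\Big]^J.
\]
By \eqref{eq:J}, $K/J\le2e^{cn}\log(1/\sigma)$. Since $c\le c_0/8$, the bracket is at most $e^{-cn}$ for large $n$.
\end{proof}

\begin{remark}\label{rem:output}
The requirement that the output lie in $C$ is not essential. Replacing an output by a nearest point of $C$ costs no evaluation and at most doubles the error.
\end{remark}

The next theorem shows that the amount of infeasibility required by Algorithm~\ref{alg} cannot be reduced.

\begin{theorem}\label{th:margin}
Let $\vartheta\ge0$ and $x_0\in C_{\vartheta r}$.
\begin{itemize}
\item[\rm(i)] If $\vartheta>\Theta_p(\gamma)$, then, for every $C$ and every instance satisfying (H0)--(H2), Algorithm~\ref{alg} has margin $\vartheta$ and reaches accuracy $\epsilon$ with $\lceil\log(1/\epsilon)/\log(1/\tau)\rceil$ evaluations.
\item[\rm(ii)] If $\vartheta<\Theta_p(\gamma)$ and $0<\epsilon<1$, there is $c=c(p,\gamma,\vartheta,\epsilon)>0$ such that the following holds for large $n$ and $C$ as in \eqref{eq:simplex}. For every randomized method with margin $\vartheta$ and at most $e^{cn}$ evaluations, there is a piecewise affine instance satisfying (H0)--(H2) on which it reaches accuracy $\epsilon$ with probability at most $e^{-cn}$.
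\end{itemize}
\end{theorem}
\begin{proof}
Item (i) follows from Theorem~\ref{th:upper}. For (ii), use the construction with $J=1$ and with $\delta$ so small that $\rho\ge\epsilon r$. Run a deterministic method with $K$ evaluations on $x\mapsto x-y_0$. It generates at most $K+1$ nonrandom points of $C_{\vartheta r}$, including the output. For each such point $x$, the mean of $x-z_0$ is at most $\vartheta r\le\vartheta+2\delta$. By \eqref{eq:hide}, all of them miss $U_1$ with probability at least $1-(K+1)\beta$. In that event the run on $f$ is the same, and its error exceeds $\rho\ge\epsilon r$. Taking $c=c_0/3$ and averaging completes the proof.
\end{proof}

\section{Arbitrary norms and overdetermined systems}\label{sec:general}

Now let the norm and the closed convex set $C$ be arbitrary. For $\lambda\in(0,1)$, let $N(C,\lambda)$ be the least $N$ such that every set $C\cap B_{\lambda\rho}(y)$, with $y\in\R^n$ and $\rho>0$, can be covered by $N$ balls of radius $\rho$ \emph{centered in $C$}. A maximal $\rho$-separated subset and a volume comparison show that $N(C,\lambda)\le3^n$. Let $Q(C,\gamma)$ be the least worst-case number of evaluations with which a deterministic feasible method reaches accuracy $1/2$ under (H0)--(H2).

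\begin{theorem}\label{th:cover}
Let $\gamma<\lambda<1$ and $k=\lceil\log(2\kappa)/\log(\lambda/\gamma)\rceil$. Then
\[
N(C,\gamma)-1\ \le\ Q(C,\gamma)\ \le\ (k+1)\,N(C,\lambda)^k.
\]
In particular, $e^{O(n)}\log(1/\epsilon)$ feasible evaluations suffice for accuracy $\epsilon$.
\end{theorem}
\begin{proof}
For the upper bound, put $S_0=\{x_0\}$ and $r_i=(\gamma/\lambda)^ir$. Given $S_i\subset C$, evaluate $f$ at every $x\in S_i$, and cover $C\cap B_{\gamma r_i}(T(x))$ by at most $N(C,\lambda)$ balls of radius $r_{i+1}$ centered in $C$. Let $S_{i+1}$ consist of all these centers. By induction and \eqref{eq:basic}, $\dist(x_*,S_i)\le r_i$. A point of least residual in $S_k$ thus has error at most $\kappa r_k\le r/2$, and we have used at most $(k+1)N(C,\lambda)^k$ evaluations. Repeating this with $\lambda=\sqrt\gamma$ gives the last statement.

For the lower bound, let $S=C\cap B_{\gamma\rho}(y)$ be nonempty, and take $x_0\in S$ and $r=2\rho$. Run an optimal method on $x\mapsto x-y$. It generates at most $Q(C,\gamma)+1$ points of $C$, including the output. Suppose that some $z\in S$ is farther than $\rho$ from all of them. The map
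\[
T(x)=y+\big(1-\|x-z\|/\rho\big)_+(z-y)
\]
is $\gamma$-Lipschitz, fixes $z$, and equals $y$ near each of these points. On the admissible instance $x\mapsto x-T(x)$, the method therefore returns the same output. Its error exceeds $r/2$, a contradiction. So the balls of radius $\rho$ about the generated points cover $S$.
\end{proof}

\begin{remark}
We have $N(C,\lambda)=1$ for every $C$ in the Euclidean norm, and for boxes in every $\ell_p$ norm. In these cases the projection of $y$, taken coordinatewise for a box, is at least as close as $y$ to every point of $C$. So no separation occurs in the two most familiar settings.
\end{remark}

Levenberg--Marquardt methods are also used for overdetermined systems, and there the same threshold appears without any constraint. Let $A$ be a known $m\times n$ matrix of rank $n$. Let $F:\R^n\to\R^m$ have a zero $u_*$ and satisfy
\begin{equation}\label{eq:over}
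\|F(u)-F(u')-A(u-u')\|_p\le\gamma\|A(u-u')\|_p\qquad\forall\,u,u'\in\R^n.
\end{equation}
All Clarke Jacobians of $F$ then lie in a known convex set of matrices of full column rank. We allow evaluations anywhere in $\R^n$ and measure the error of $u$ by $\|A(u-u_*)\|_p$.

\begin{corollary}
For systems satisfying \eqref{eq:over}, accuracy $\epsilon$ can be reached with $O(\log(1/\epsilon))$ evaluations if $m=n$ or $\gamma c_p<1$, and with $O(m^2\log(m/\epsilon))$ evaluations if $\gamma c_p=1$. If $\gamma c_p>1$, there is $c>0$ such that, for all large $n$, some $A$ with $m=n+1$ has the following property. Every randomized method that reaches accuracy $\epsilon\le1/4$ with probability at least $1/2$ on all such systems needs more than $e^{cn}\log(1/\epsilon)$ evaluations.
\end{corollary}
\begin{proof}
Let $C\subset\R^m$ be the range of $A$, and put $f(Au)=F(u)$. Then \eqref{eq:basic} holds on $C$, which is all that Theorems~\ref{th:upper} and \ref{th:critical} use for feasible methods. If $m=n$, the iteration $x_{k+1}=x_k-f(x_k)$ applies.

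For the lower bound, let $C$ be the hyperplane $\{\sum_ix_i=d\}$ of $\R^{n+1}$, and fix $a\in C$. Let the columns of $A$ be a basis of $C-a$, and put $F(u)=f(a+Au)$ for the instances $f$ of Theorem~\ref{th:lower}. Then \eqref{eq:over} holds, and every method for $F$ gives a feasible method for $f$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For equations that are contractive in an $\ell_p$ norm with a fixed factor $\gamma$, feasible methods have polynomial evaluation complexity on all closed convex sets exactly when $\gamma c_p\le1$. Below this threshold, inexact projections give a linear rate independent of the dimension. Above it, one linear constraint or one surplus equation forces exponentially many evaluations, and $\Theta_p(\gamma)$ is the critical amount of infeasibility that removes this cost.

These are black-box results. They do not concern explicitly given systems, which can be evaluated outside $C$. The methods of Theorems~\ref{th:critical} and \ref{th:cover} are analyzed only in terms of evaluations, and we claim no bound on their running time. We leave open the optimal polynomial bound when $\gamma c_p=1$, and the complexity when the margin equals $\Theta_p(\gamma)>0$.

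\end{document}
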